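\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\title{Continuous Normalizing Flows with Quadratic Trajectories\\ Approximate Every Coupling, and Straight Flows Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trajectory polynomial regularization (TPR) pushes the trajectories of a continuous normalizing flow toward polynomials of a chosen degree. Huang and Yeh supported it by showing that, in dimension $D\ge2$, infinitely many straight flows carry one positive density to another. We ask how much freedom these zero-loss solutions leave. For any two smooth positive densities on $\R^D$ with $D\ge2$, we prove that every coupling is a weak limit of couplings induced by flows of diffeomorphisms whose trajectories are exactly quadratic and whose final density is exactly the target. No tail or moment condition is needed. The degree cannot be lowered: straight flows induce a nowhere dense set of couplings, even when auxiliary coordinates are added. The results extend to $k+1$ densities prescribed at $k+1$ times. There, degree $2k-1$ suffices to match all the densities, degree $2k$ gives a dense set of joint laws, and degree $k$ gives a nowhere dense set.
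\end{abstract}

\section{Introduction}
A continuous normalizing flow (CNF) transforms one density into another by solving an ordinary differential equation (ODE) \citep{chen2018,grathwohl2019}. Winding trajectories make this ODE expensive to solve. \citet{huang2021} therefore introduced trajectory polynomial regularization (TPR), which penalizes the distance from each trajectory to a polynomial of degree $d$. Their main theoretical result is that the penalty is compatible with a perfect fit. Some straight flow joins any two positive densities, and in dimension $D\ge2$ infinitely many do.

Their solutions are small perturbations of one triangular map, so the result says little about how large the solution set is. A flow also determines a \emph{coupling}, the joint law of its input and output, and the coupling matters whenever inputs and outputs are meant to correspond. Trajectories of an ODE cannot meet. One might therefore expect that a complicated coupling needs trajectories of high degree, so that particles can move around each other.

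We prove that degree two always suffices. For $D\ge2$ and any two smooth positive densities, the quadratic flows that match the target exactly are \emph{dense in the set of all couplings}. For straight flows the corresponding set is \emph{nowhere dense}. This strengthens ``infinitely many optimal solutions'' to ``an optimal solution near every coupling'', and identifies the least degree for which the stronger statement is true. We prove both results in a more general form, with any finite number of prescribed densities.

Section~\ref{sec:prelim} gives the background and related work. Section~\ref{sec:method} describes the construction and states three theorems. Section~\ref{sec:app} applies them to two learning problems. The theorems are proved in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Background}
A CNF evolves a state $y(t)\in\R^D$ and its log density by
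\begin{equation}\label{eq:cnf}
\frac{\mathrm dy}{\mathrm dt}=v(y,t),\qquad
\frac{\mathrm d}{\mathrm dt}\log p=-\operatorname{Tr}\frac{\partial v}{\partial y},
\qquad 0\le t\le1 .
\end{equation}
TPR minimizes $L=L_0+\alpha L_p$ with $\alpha>0$. We take $L_0$ to be a divergence between the final density and the target. The term $L_p$ is the expected squared residual of a degree-$d$ polynomial fit to the trajectory at $n\ge d+2$ randomly sampled times. For a smooth flow with a positive initial density, $L=0$ means that the final density is correct and every trajectory is a polynomial of degree at most $d$.

Accordingly, a \emph{flow of degree at most $d$} is a family
\[
X_t(x)=x+t\,c_1(x)+\dots+t^d c_d(x),\qquad 0\le t\le1,
\]
with smooth coefficients, such that every $X_t$ is a diffeomorphism of $\R^D$. Smooth always means $C^\infty$. The field $v(y,t)=(\partial_tX_t)(X_t^{-1}(y))$ is then smooth, and $X$ is its flow under \eqref{eq:cnf}.

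Fix $k\ge1$, times $0=t_0<\dots<t_k=1$, and smooth, everywhere positive probability densities $p_0,\dots,p_k$ on $\R^D$. We identify densities with their measures and write $T_\#p$ for a pushforward. A flow is \emph{exact} if $(X_{t_i})_\#p_0=p_i$ for all $i$. Let $\Pi$ be the set of probability measures on $(\R^D)^{k+1}$ with marginals $p_0,\dots,p_k$, with the topology of weak convergence. Define
\[
\pi_X=(X_{t_0},\dots,X_{t_k})_\#p_0,\qquad
\Pi_d=\{\pi_X: X\text{ is an exact flow of degree at most }d\}\subset\Pi .
\]
The setting of \citet{huang2021} is $k=1$. Their statements leave regularity implicit, although their proofs differentiate the transport map and the target density. We assume smoothness explicitly.

We use four known facts. Throughout, $\gamma$ is the standard Gaussian density on $\R^D$, $\gamma_1$ is the one on $\R$, and $\nabla F$ is the Jacobian matrix of a map $F$.
\begin{enumerate}
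\item[(F1)] For a smooth positive density $p$ on $\R^D$, there is a smooth convex function $\varphi$ such that $B=\nabla\varphi$ is a diffeomorphism of $\R^D$ and $B_\#p=\gamma$. Existence is due to \citet{brenier1991} and \citet{mccann1995}. The regularity, which builds on Caffarelli's theory, is Corollary~5 of the arXiv version of \citet{cordero2019}. We call $B$ the Brenier map of $p$.
\item[(F2)] A smooth proper map $\R^D\to\R^D$ with nowhere vanishing Jacobian determinant is a diffeomorphism (Hadamard's theorem; see \citealp{gordon1972}).
\item[(F3)] Given finitely many atomless finite measures $\nu_j$ on a space $E$ and finitely many weights $\theta_r\ge0$ with sum one, there is a measurable partition $(E_r)$ with $\nu_j(E_r)=\theta_r\nu_j(E)$ for all $j,r$ (Lyapunov's theorem; see \citealp{dubins1961}).
\item[(F4)] A polynomial $V$ of degree at most $n$ satisfies $\max_{[0,1]}|V'|\le2n^2\max_{[0,1]}|V|$ (Markov's inequality; see \citealp{borwein1995}).
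\end{enumerate}

\subsection{Related work}
Straight flows go back to the displacement interpolation of \citet{mccann1997}. \citet{huang2021} built them from the triangular Knothe--Rosenblatt map. \citet{marzouk2025} studied them under the condition that the Jacobian of the transport map has no eigenvalue in $(-\infty,0]$, and obtained regularity and network approximation bounds. \citet{tsimpos2026} gave existence results and obstructions for straight flows induced by processes with independent endpoints. In their question the coupling of the inducing process is prescribed, while the coupling of the flow is free. Rectified flow \citep{liu2023} uses a weaker, almost-everywhere notion of straightness, which \citet{chambolle2026} showed is not preserved under limits.

Without a restriction on trajectories, approximation by diffeomorphisms is well understood. \citet{brenier2003} approximated maps in $L^p$ by diffeomorphisms, including in the measure-preserving case. \citet{li2023} proved universal approximation by controlled ODEs. \citet{geshkovski2026} approximated a map and its pushforward simultaneously, and \citet{alvarez2026} related point interpolation to the approximation of distributions. These works compose elementary maps or flows and do not give trajectories of bounded polynomial degree.

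\citet{park2024} proposed a generative model with constant acceleration. It handles crossing paths by conditioning on the initial velocity. Our parabolas never cross, so they solve the first-order equation \eqref{eq:cnf}. For several prescribed densities, \citet{chenconforti2018}, \citet{benamou2019} and \citet{chewi2021} developed measure-valued splines with piecewise cubic paths. They do not aim to approximate a given joint law by a flow of diffeomorphisms. To our knowledge, density of the couplings of exact flows was not previously known for any fixed degree.

Our construction borrows several ideas. Combining Brenier maps from a common reference measure is the generalized geodesic of \citet{ambrosio2008}. Adding a latent term that vanishes at the endpoints resembles stochastic interpolants \citep{albergo2025}, although our latent variable determines the endpoints. Correcting a density one coordinate at a time follows \citet{moser1965}. Lemma~\ref{lem:scale} is a uniform variant of the diagonal stabilization theorem of \citet{fisher1958}.

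\section{Method}\label{sec:method}
We index particles by a latent variable $z\sim\gamma$, and place particle $z$ at $F_i(z)$ at time $t_i$. Here $F_i$ is a diffeomorphism with $(F_i)_\#\gamma=p_i$. Put $e_0(t)=t$, $e_k(t)=1-t$, and $e_j(t)=(t-t_j)^2$ for $0<j<k$. Define
\[
\beta_i(t)=\prod_{j\ne i}\frac{e_j(t)}{e_j(t_i)},\qquad
\omega(t)=\prod_{j=0}^ke_j(t).
\]
These polynomials are nonnegative on $[0,1]$ and positive there except possibly at the nodes $t_j$. They satisfy $\beta_i(t_j)=\delta_{ij}$, $\omega(t_j)=0$, $\deg\beta_i\le2k-1$ and $\deg\omega=2k$. For $R\ge0$ and a positive diagonal matrix $\Lambda$, set
\begin{equation}\label{eq:ansatz}
Y_t(z)=\sum_{i=0}^k\beta_i(t)F_i(z)+R\,\omega(t)\Lambda z,
\qquad X_t=Y_t\circ F_0^{-1}.
\end{equation}
For two densities this is the parabola
\[
Y_t(z)=(1-t)F_0(z)+tF_1(z)+R\,t(1-t)\Lambda z .
\]
The densities at the times $t_i$ are automatically correct. The task is to choose the $F_i$ so that their joint law is close to a given coupling while every $Y_t$ remains invertible.

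The first theorem needs only $R=0$. For $k=1$ it recovers the conclusions of \citet{huang2021} in the smooth setting.

\begin{theorem}\label{thm:exist}
For every $D\ge1$ there is an exact flow of degree at most $2k-1$, and for $D\ge2$ there are infinitely many. For $D=1$ and any choice of times, there are Gaussian densities that admit no exact flow of lower degree.
\end{theorem}

The second theorem is the main result.

\begin{theorem}\label{thm:dense}
If $D\ge2$, then $\Pi_{2k}$ is dense in $\Pi$. In particular, every coupling of two smooth positive densities is a weak limit of couplings of exact flows of degree at most two.
\end{theorem}

\begin{theorem}\label{thm:rigid}
For every $D\ge1$, the set $\Pi_k$ is nowhere dense in $\Pi$. More generally, fix $1\le m\le D$ and keep only the first $m$ coordinates at each time. The resulting image of $\Pi_k$ is nowhere dense in the set of couplings of the corresponding marginals of $p_0,\dots,p_k$.
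\end{theorem}

Thus, for $k=1$, $D\ge2$ and \emph{every} pair of smooth positive densities,
\[
\Pi_d\text{ is dense in }\Pi\quad\Longleftrightarrow\quad d\ge2 .
\]
The assumption $D\ge2$ is necessary, because on the line every flow is increasing and only the monotone coupling occurs. The second part of Theorem~\ref{thm:rigid} shows that padding both densities with a fixed number of Gaussian coordinates does not make straight flows dense.

The idea for Theorem~\ref{thm:dense} is to use the single number $z_1$ as a label that records the approximate position of a particle at every time $t_i$. To avoid collisions, we require the label to increase along each line parallel to the first axis, at each of these times. This looks incompatible with a coupling such as the reflection $x_1\mapsto-x_1$, which reverses the order on those lines. We remove the conflict by adding a large offset that depends on the line. A rank in $\{1,\dots,N\}$ plus a uniform offset in $\{1,\dots,M\}$ has almost the same distribution whatever the rank, when $M\gg N$. The labels at different times can therefore be matched except on a small set. We realize the labels by diffeomorphisms with exact marginals that agree with Brenier maps outside a compact set. Finally, $\Lambda$ makes the coordinates expand at very different rates, which keeps the Jacobian nonsingular.

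The idea for Theorem~\ref{thm:rigid} is a collision. Any coupling can be changed slightly so that one thin slab must run into an adjacent slab just after time zero. The volume of a moving slab is a polynomial in time of bounded degree, so it cannot shrink quickly enough to make room for the other slab.

\section{Applications}\label{sec:app}
This paper is theoretical and reports no experiments. We give two consequences for $k=1$ and $D\ge2$.

\subsection{Density estimation with a cost on pairs}
Suppose that, besides fitting $p_1$, we want to minimize a cost $c(x,y)$ on input--output pairs.

\begin{corollary}
For every bounded continuous $c$, we have $\inf_{\pi\in\Pi_2}\int c\dd\pi=\inf_{\pi\in\Pi}\int c\dd\pi$. For every pair $p_0,p_1$, there is a bounded continuous $c$ for which the infimum over $\Pi_1$ is strictly larger.
\end{corollary}

The first statement is immediate from Theorem~\ref{thm:dense}. The second is proved at the end of Appendix~\ref{app:rigid}.

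\subsection{Approximation of maps}
\begin{corollary}
Let $1\le r<\infty$ and $T\in L^r(p_0;\R^D)$. Then $T$ is a limit in $L^r(p_0)$ of time-one maps of flows of degree at most two. If $T_\#p_0$ has a smooth positive density, these maps can all be chosen to push $p_0$ exactly to $T_\#p_0$.
\end{corollary}

\begin{proof}
Let $x\sim p_0$ and $\xi\sim\gamma$ be independent. Take $\sigma=0$ if $T_\#p_0$ has a smooth positive density, and $\sigma>0$ otherwise. Then $T(x)+\sigma\xi$ has a smooth positive density $p_1$ with finite $r$th moment. Theorem~\ref{thm:dense} gives exact flows $X^n$ whose couplings converge to the law of $(x,T(x)+\sigma\xi)$. For bounded continuous $T'$, the function $|y-T'(x)|^r$ is continuous and uniformly integrable over $\Pi$. Hence
\[
\limsup_n\|X^n_1-T\|_r\le2\|T-T'\|_r+\sigma\|\xi\|_r ,
\]
and the right side can be made arbitrarily small.
\end{proof}

\section{Conclusion}
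For two smooth positive densities in dimension at least two, the zero-loss solutions of TPR approximate every coupling if and only if the degree is at least two. For $k+1\ge3$ densities, we have shown only that the least such degree lies between $k+1$ and $2k$. The results concern smooth vector fields with exactly zero loss. They give no bound on the acceleration, the network size, or the number of steps taken by an adaptive Runge--Kutta solver, and we leave such bounds open.

\begin{thebibliography}{99}
\small
\bibitem[Albergo et~al.(2025)]{albergo2025} Albergo, M.~S.; Boffi, N.~M.; and Vanden-Eijnden, E. 2025. Stochastic interpolants: A unifying framework for flows and diffusions. \emph{JMLR} 26(209).
\bibitem[\'Alvarez-L\'opez et~al.(2026)]{alvarez2026} \'Alvarez-L\'opez, A.; Cheng, J.; Zhang, L.; and Li, Q. 2026. Point interpolation and distributional universality in flow-based generative models. arXiv:2611.04207.
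\bibitem[Ambrosio et~al.(2008)]{ambrosio2008} Ambrosio, L.; Gigli, N.; and Savar\'e, G. 2008. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser.
\bibitem[Benamou et~al.(2019)]{benamou2019} Benamou, J.-D.; Gallou\"et, T.; and Vialard, F.-X. 2019. Second order models for optimal transport and cubic splines on the Wasserstein space. \emph{Found. Comput. Math.} 19.
\bibitem[Borwein and Erd\'elyi(1995)]{borwein1995} Borwein, P.; and Erd\'elyi, T. 1995. \emph{Polynomials and Polynomial Inequalities}. Springer.
\bibitem[Brenier(1991)]{brenier1991} Brenier, Y. 1991. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44.
\bibitem[Brenier and Gangbo(2003)]{brenier2003} Brenier, Y.; and Gangbo, W. 2003. $L^p$ approximation of maps by diffeomorphisms. \emph{Calc. Var. PDE} 16.
\bibitem[Chambolle and Hertrich(2026)]{chambolle2026} Chambolle, A.; and Hertrich, J. 2026. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042.
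\bibitem[Chen et~al.(2018a)]{chen2018} Chen, R.~T.~Q.; Rubanova, Y.; Bettencourt, J.; and Duvenaud, D. 2018a. Neural ordinary differential equations. \emph{NeurIPS}.
\bibitem[Chen et~al.(2018b)]{chenconforti2018} Chen, Y.; Conforti, G.; and Georgiou, T.~T. 2018b. Measure-valued spline curves: An optimal transport viewpoint. \emph{SIAM J. Math. Anal.} 50.
\bibitem[Chewi et~al.(2021)]{chewi2021} Chewi, S.; Clancy, J.; Le~Gouic, T.; Rigollet, P.; Stepaniants, G.; and Stromme, A.~J. 2021. Fast and smooth interpolation on Wasserstein space. \emph{AISTATS}.
\bibitem[Cordero-Erausquin and Figalli(2019)]{cordero2019} Cordero-Erausquin, D.; and Figalli, A. 2019. Regularity of monotone transport maps between unbounded domains. \emph{Discrete Contin. Dyn. Syst.} 39. arXiv:1902.07621.
\bibitem[Dubins and Spanier(1961)]{dubins1961} Dubins, L.~E.; and Spanier, E.~H. 1961. How to cut a cake fairly. \emph{Amer. Math. Monthly} 68.
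\bibitem[Fisher and Fuller(1958)]{fisher1958} Fisher, M.~E.; and Fuller, A.~T. 1958. On the stabilization of matrices and the convergence of linear iterative processes. \emph{Proc. Cambridge Philos. Soc.} 54.
\bibitem[Geshkovski and Ruiz-Balet(2026)]{geshkovski2026} Geshkovski, B.; and Ruiz-Balet, D. 2026. Constructive conditional normalizing flows. arXiv:2602.08606.
\bibitem[Gordon(1972)]{gordon1972} Gordon, W.~B. 1972. On the diffeomorphisms of Euclidean space. \emph{Amer. Math. Monthly} 79.
\bibitem[Grathwohl et~al.(2019)]{grathwohl2019} Grathwohl, W.; Chen, R.~T.~Q.; Bettencourt, J.; Sutskever, I.; and Duvenaud, D. 2019. FFJORD: Free-form continuous dynamics for scalable reversible generative models. \emph{ICLR}.
\bibitem[Huang and Yeh(2021)]{huang2021} Huang, H.-H.; and Yeh, M.-Y. 2021. Accelerating continuous normalizing flow with trajectory polynomial regularization. \emph{AAAI}. arXiv:2012.04228.
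\bibitem[Li et~al.(2023)]{li2023} Li, Q.; Lin, T.; and Shen, Z. 2023. Deep learning via dynamical systems: An approximation perspective. \emph{J. Eur. Math. Soc.} 25.
\bibitem[Liu et~al.(2023)]{liu2023} Liu, X.; Gong, C.; and Liu, Q. 2023. Flow straight and fast: Learning to generate and transfer data with rectified flow. \emph{ICLR}.
\bibitem[Marzouk et~al.(2025)]{marzouk2025} Marzouk, Y.; Ren, Z.; and Zech, J. 2025. Distribution learning via neural differential equations: Minimal energy regularization and approximation theory. arXiv:2502.03795.
\bibitem[McCann(1995)]{mccann1995} McCann, R.~J. 1995. Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.} 80.
\bibitem[McCann(1997)]{mccann1997} McCann, R.~J. 1997. A convexity principle for interacting gases. \emph{Adv. Math.} 128.
\bibitem[Moser(1965)]{moser1965} Moser, J. 1965. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.} 120.
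\bibitem[Park et~al.(2024)]{park2024} Park, D.; Lee, S.; Kim, S.; Lee, T.; Hong, Y.; and Kim, H.~J. 2024. Constant acceleration flow. \emph{NeurIPS}.
\bibitem[Tsimpos et~al.(2026)]{tsimpos2026} Tsimpos, P.; Sharp, D.; and Marzouk, Y. 2026. One-shot generative flows: Existence and obstructions. arXiv:2604.15439.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}
We write $f\doteq g$ if $f$ and $g$ agree outside a compact set. For diffeomorphisms of $\R^D$, this relation is preserved by composition and inversion. Let $B_i$ be the Brenier map of $p_i$.

A Brenier map $B=\nabla\varphi$ has a symmetric positive definite Jacobian, since $\varphi$ is convex and $B$ is a diffeomorphism. As $B$ is onto, $\varphi$ has affine minorants of every slope, so $\varphi(x)/|x|\to\infty$ as $|x|\to\infty$. The same statements hold for $B^{-1}=\nabla\varphi^*$, where $\varphi^*$ is the convex conjugate. Consequently,
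\begin{equation}\label{eq:coercive}
\frac{B^{-1}(z)\cdot z}{|z|}\ge\frac{\varphi^*(z)-\varphi^*(0)}{|z|}\longrightarrow\infty
\qquad\text{as }|z|\to\infty .
\end{equation}

\begin{lemma}\label{lem:global}
Let $F_i\doteq B_i^{-1}$ be smooth diffeomorphisms with $(F_i)_\#\gamma=p_i$. If $\nabla Y_t(z)$ in \eqref{eq:ansatz} is nonsingular for all $t\in[0,1]$ and $z\in\R^D$, then $X$ is an exact flow and $\pi_X=(F_0,\dots,F_k)_\#\gamma$.
\end{lemma}

\begin{proof}
For each $t$, all coefficients in \eqref{eq:ansatz} are nonnegative and some $\beta_i(t)$ is positive. By \eqref{eq:coercive}, $Y_t(z)\cdot z/|z|\to\infty$. So $Y_t$ is proper, and it is a diffeomorphism by (F2). The rest follows from $Y_{t_i}=F_i$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exist}}
Take $R=0$ and $F_i=B_i^{-1}$. Then $\nabla Y_t$ is positive definite, and Lemma~\ref{lem:global} gives an exact flow of degree at most $2k-1$.

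For $D\ge2$ we use a compactly supported measure-preserving perturbation, as \citet{huang2021} do. Fix $\zeta\in C_c^\infty(\R)$ with $\zeta(0)=1$. Let $\Theta_\eps$ rotate $(z_1,z_2)$ through the angle $\eps\zeta(|z|^2)$ and fix the other coordinates. This diffeomorphism preserves volume and $|z|$, hence also $\gamma$, and $\Theta_\eps\doteq\id$. Replace $F_0$ by $B_0^{-1}\circ\Theta_\eps$. For small $\eps$, its Jacobian has positive definite symmetric part everywhere, and so does $\nabla Y_t$. Lemma~\ref{lem:global} applies, and distinct small values of $\eps$ give distinct maps $X_1$.

For $D=1$, take $p_0=N(0,1)$ and $p_i=N(0,\sigma^2)$ for $i\ge1$. An exact flow is increasing in $x$, so $X_{t_i}(x)=\sigma x$ for $i\ge1$. The polynomial $P_\sigma(t)=X_t(1)-X_t(0)$ is positive on $[0,1]$, equals $1$ at $t_0$, and equals $\sigma$ at the other nodes. Suppose its degree is at most $2k-2$ along a sequence $\sigma\to0$. A subsequence of $P_\sigma/\max_{[0,1]}P_\sigma$ converges to a nonzero polynomial of degree at most $2k-2$ that is nonnegative on $[0,1]$ and vanishes at $t_1,\dots,t_k$. Its $k-1$ interior zeros are at least double, so it has at least $2k-1$ zeros with multiplicity. This is a contradiction. \qed

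\subsection{Proof of Theorem \ref{thm:dense}}
A \emph{$j$-move} is a smooth diffeomorphism $H$ of $\R^D$ that changes only the $j$th coordinate and satisfies $\partial_jH_j>0$. A \emph{chain} is a composition $S=H^D\circ\dots\circ H^1$ in which $H^j$ is a $j$-move. If $S$ is a chain and $F=S^{-1}$, then
\[
(H^j)^{-1}\circ\dots\circ(H^D)^{-1}(z)=(z_1,\dots,z_{j-1},F(z)_j,\dots,F(z)_D).
\]
This map has positive Jacobian determinant. Hence the \emph{trailing minors} of $\nabla F$, meaning its principal minors with index sets $\{j,\dots,D\}$, are all positive.

\paragraph{Step 1: Modifying a Brenier map within the class of chains.}

\begin{lemma}\label{lem:chain}
Every Brenier map $B=\nabla\varphi$ is a chain.
\end{lemma}

\begin{proof}
Put $W^j(x)=(\partial_1\varphi(x),\dots,\partial_j\varphi(x),x_{j+1},\dots,x_D)$, so that $W^0=\id$ and $W^D=B$. With the last $D-j$ variables fixed, $\varphi$ is strictly convex and superlinear in the first $j$. Its gradient in those variables is therefore a bijection of $\R^j$. Moreover, $\det\nabla W^j$ is a principal minor of the Hessian of $\varphi$ and is positive. Thus $W^j$ is a diffeomorphism. The map $H^j=W^j\circ(W^{j-1})^{-1}$ changes only coordinate $j$ and has positive Jacobian determinant, so it is a $j$-move.
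\end{proof}

\begin{lemma}\label{lem:line}
Let $H$ be a $j$-move with $H_\#a=b$. Suppose that $a,b,\tilde a,\tilde b$ are smooth and positive, that $\tilde a\doteq a$ and $\tilde b\doteq b$, and that
$\int(\tilde a-a)\dd x_j=\int(\tilde b-b)\dd x_j$
on every line parallel to the $j$th axis. Then there is a $j$-move $\tilde H\doteq H$ with $\tilde H_\#\tilde a=\tilde b$.
\end{lemma}

\begin{proof}
Let $s$ be the $j$th coordinate and $u$ the remaining ones, and write $h(s)=H_j(s,u)$. We suppress $u$ from the notation. Since integrals over whole lines may be infinite, we use the primitives
\[
U(s)=\int_0^sa,\quad V(s)=\int_{h(0)}^sb,\quad
\tilde U(s)=U(s)+\int_{-\infty}^s(\tilde a-a),\quad
\tilde V(s)=V(s)+\int_{-\infty}^s(\tilde b-b).
\]
We have $V\circ h=U$, so $U$ and $V$ have the same limits at $\pm\infty$. By hypothesis, so do $\tilde U$ and $\tilde V$. Their derivatives are positive, so $\tilde h=\tilde V^{-1}\circ\tilde U$ is an increasing diffeomorphism of $\R$. It is jointly smooth in $(s,u)$ by the implicit function theorem. Differentiating gives $\tilde b(\tilde h)\,\partial_s\tilde h=\tilde a$, which is the pushforward identity.

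If $u$ lies outside a suitable compact set, then $\tilde h=h$ for all $s$. For $u$ in that compact set, $h(s)\to\pm\infty$ uniformly as $s\to\pm\infty$, by monotonicity and continuity. For large $|s|$ we therefore have $\tilde U(s)-U(s)=\tilde V(h(s))-V(h(s))$, and again $\tilde h(s)=h(s)$.
\end{proof}

For the rest of Steps 1 and 2, fix a smooth positive density $p$ with Brenier map $B=H^D\circ\dots\circ H^1$. Put $q_j=(H^j\circ\dots\circ H^1)_\#p$, so that $q_0=p$ and $q_D=\gamma$.

\begin{lemma}\label{lem:complete}
Let $f\in C_c^\infty(\R^D)$ satisfy $q_1+f>0$, $\int f\dd x_1\equiv0$ and $\int f\dd x_2\cdots\mathrm dx_D\equiv0$. Then there is a chain $S\doteq B$ with $S_\#p=\gamma$ whose first move pushes $p$ to $q_1+f$.
\end{lemma}

\begin{proof}
Set $f_0=f_D=0$ and $f_1=f$. For $1\le j\le D-1$, we want $f_j\in C_c^\infty(\R^D)$ with
\begin{equation}\label{eq:fj}
q_j+f_j>0,\qquad \int f_j\dd x_j=\int f_{j-1}\dd x_j,\qquad
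\int f_j\dd x_{j+1}\cdots\mathrm dx_D=0 .
\end{equation}
These conditions hold for $j=1$. Let $2\le j\le D-1$, and suppose they hold for $j-1$. Write $x=(w,s,\xi)$, where $s=x_j$ and $w$ and $\xi$ are the earlier and later coordinates. The function $g(w,\xi)=\int f_{j-1}\dd s$ is smooth and compactly supported, and $\int g\dd\xi=0$. Since $H^j$ preserves mass on each line in direction $j$,
\[
\int q_j\dd s+g=\int(q_{j-1}+f_{j-1})\dd s\in(0,\infty].
\]
Take nonzero smooth compactly supported functions $0\le\chi_n(s,\xi)<1$ that increase pointwise to $1$. The open sets $\{\int\chi_nq_j\dd s+g>0\}$ increase and cover the compact set $\supp g$. So for one such function $\chi$, the function $\mu(w,\xi)=\int\chi q_j\dd s$ satisfies $\mu+g\ge0$ everywhere.

Choose a smooth compactly supported function $0\le\kappa(w)\le1$ that equals $1$ on the projection of $\supp g$. Define
\[
\nu(w,s)=\frac{\int\chi q_j\dd\xi}{\iint\chi q_j\dd s\dd\xi},\qquad
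f_j=\nu\,(\kappa\mu+g)-\kappa\chi q_j .
\]
Then $f_j\in C_c^\infty$. Since $\kappa\mu+g\ge0$, we have $q_j+f_j\ge(1-\kappa\chi)q_j>0$. Since $\int\nu\dd s=1$, we have $\int f_j\dd s=g$. Since $\nu\int\mu\dd\xi=\int\chi q_j\dd\xi$ and $\int g\dd\xi=0$, we have $\int f_j\dd\xi=0$. This proves \eqref{eq:fj}.

The last condition in \eqref{eq:fj} for $j=D-1$ gives the middle condition for $j=D$. Lemma~\ref{lem:line} now gives, for each $1\le j\le D$, a $j$-move $\tilde H^j\doteq H^j$ that pushes $q_{j-1}+f_{j-1}$ to $q_j+f_j$. Take $S=\tilde H^D\circ\dots\circ\tilde H^1$.
\end{proof}

\paragraph{Step 2: Storing a label in the first coordinate.}
From now on, write $x=(s,u)\in\R\times\R^{D-1}$.

\begin{lemma}\label{lem:approx}
Let $q$ be a smooth positive probability density. Let $q^*$ be any probability density with the same $s$-marginal and the same $u$-marginal as $q$. For every $\eta>0$ there is $f\in C_c^\infty$ with $q+f>0$, $\int f\dd s\equiv0$, $\int f\dd u\equiv0$ and $\|q+f-q^*\|_1<\eta$.
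\end{lemma}

\begin{proof}
Fix $0<\delta<\min(1,\eta/12)$. Choose $0\le g_0\in C_c^\infty$ with $\|g_0-q^*\|_1<\delta$. Choose $\chi\in C_c^\infty$ with $0\le\chi<1$, $\chi>0$ on $\supp g_0$, and $\int(1-\chi)q<\delta$. Let $a(s),b(u)$ be the marginals of $\chi q$, and let $a_0,b_0$ be those of $g_0$. Then $\|a-a_0\|_1<2\delta$ and $\|b-b_0\|_1<2\delta$.

On $\{a>0\}$ put $\sigma=a/(a^n+a_0^n)^{1/n}$, and put $\sigma=0$ elsewhere. Then $0\le\sigma\le1$ and $\sigma a_0\le a$, and $\sigma a_0\to\min(a,a_0)$ as $n\to\infty$. For large $n$, dominated convergence gives $\int(1-\sigma)a_0<2\delta$. Define $\tau(u)$ from $b,b_0$ in the same way, and put
\[
g=(1-\delta)\,\sigma(s)\tau(u)\,g_0 .
\]
Both $\sigma$ and $\tau$ are smooth near $\supp g_0$, so $g\in C_c^\infty$. Also $\|g-g_0\|_1<5\delta$, so $\|g-q^*\|_1<6\delta$. The marginals $a_1,b_1$ of $g$ satisfy $a_1\le(1-\delta)a$ and $b_1\le(1-\delta)b$. With $Z=\int\chi q-\int g>0$, set
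\[
f=g-\chi q+\frac{(a-a_1)(s)\,(b-b_1)(u)}{Z}.
\]
Both marginals of $f$ vanish, and $q+f\ge(1-\chi)q+g>0$. As $q+f\ge g$ is a probability density, $\|q+f-g\|_1=1-\int g<6\delta$. Hence $\|q+f-q^*\|_1<12\delta<\eta$.
\end{proof}

\begin{lemma}\label{lem:label}
Let $\lambda:\R^D\to\{1,\dots,J\}$ be Borel and nondecreasing in $s$ for every $u$, with $p(\lambda=l)>0$ for each $l$. Partition $\R$ into consecutive intervals $C_1,\dots,C_J$ with $\gamma_1(C_l)=p(\lambda=l)$. For every $\eps>0$ there is a chain $S\doteq B$ with $S_\#p=\gamma$ and
\[
p\{x:S(x)_1\notin C_{\lambda(x)}\}\le\eps .
\]
\end{lemma}

\begin{proof}
Define
\[
q^*(s,u)=\sum_{l=1}^J\frac{\gamma_1(s)1_{C_l}(s)}{\gamma_1(C_l)}
\int p(s',u)\,1_{\{\lambda(s',u)=l\}}\dd s' .
\]
Its $s$-marginal is $\gamma_1$, and its $u$-marginal is that of $p$. The same is true of $q_1$, because $H^1$ fixes $u$ and the later moves fix $s$. Lemmas~\ref{lem:approx} and~\ref{lem:complete} give a chain $S\doteq B$ with $S_\#p=\gamma$ whose first move pushes $p$ to a density $\tilde q$ with $\|\tilde q-q^*\|_1<\eps/J$. That first move is $(s,u)\mapsto(S(s,u)_1,u)$.

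For almost every $u$, the integral $\int p(s,u)\dd s$ is finite. Fix such a $u$ and a label $l$, and put $C_{\le l}=C_1\cup\dots\cup C_l$. The sets
\[
\{s:\lambda(s,u)\le l\}\qquad\text{and}\qquad\{s:S(s,u)_1\in C_{\le l}\}
\]
are both initial segments of $\R$, so one contains the other. Their masses under $p(\cdot,u)$ are $\int_{C_{\le l}}q^*\dd s$ and $\int_{C_{\le l}}\tilde q\dd s$. Their symmetric difference therefore has mass at most $\int|q^*-\tilde q|\dd s$. If $S(x)_1\notin C_{\lambda(x)}$, then $x$ lies in one of these symmetric differences. Summing over $l$ and integrating over $u$ proves the lemma.
\end{proof}

\paragraph{Step 3: Choosing the labels.}
Fix $\pi\in\Pi$ and $\eps>0$. Partition $\R$ into finitely many intervals of positive length, and call their $D$-fold products \emph{cells}. Choose the partition so that bounded cells have diameter at most $\eps$, and the unbounded cells have total $p_i$-mass at most $\eps$ for each $i$. A \emph{block} is a product of $k+1$ cells. List the blocks of positive $\pi$-mass as
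\[
G_j=G_j^0\times\dots\times G_j^k,\qquad m_j=\pi(G_j),\qquad 1\le j\le N .
\]
Choose an integer $M>N$ such that $\theta=1/(M+N)$ satisfies $2N\theta\le\eps$. The labels are a least element $\bot$, then the pairs $(n,j)$ with $N<n\le M$ and $1\le j\le N$ in lexicographic order, and then a greatest element $\top$.

Fix $i\in\{0,\dots,k\}$. For each cell $G$, we have $\sum_{j:G_j^i=G}m_j=p_i(G)$. We can therefore cut the cells by hyperplanes $s=\text{const}$ to obtain a partition of $\R^D$ into boxes $Q_j\subset G_j^i$ with $p_i(Q_j)=m_j$. Rank the boxes by the left endpoints of their $s$-intervals, breaking ties arbitrarily. Let $a_j\in\{1,\dots,N\}$ be the rank of $Q_j$. Every line parallel to the first axis meets boxes in increasing order of rank. Put $\bar a=\sum_jm_ja_j\in[1,N]$.

The measures $E\mapsto p_i(Q_j\cap(\R\times E))$ on $\R^{D-1}$ are atomless, because $D\ge2$. By (F3), there is a Borel partition $E_0,\dots,E_{M+1}$ of $\R^{D-1}$ with $p_i(Q_j\cap(\R\times E_r))=\theta_rm_j$ for all $j,r$, where
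\[
\theta_0=\theta\bar a,\qquad\theta_1=\dots=\theta_M=\theta,\qquad\theta_{M+1}=\theta(N-\bar a).
\]
For $x=(s,u)\in Q_j$ with $u\in E_r$, define
\[
\lambda_i(x)=
\begin{cases}
\bot,& r+a_j\le N,\\
(r+a_j,\,j),& N<r+a_j\le M,\\
\top,& r+a_j>M .
\end{cases}
\]
On a line with $u$ fixed, $r$ is constant and the rank increases from box to box. So $\lambda_i$ is nondecreasing in $s$.

The label $(n,j)$ occurs exactly on $Q_j\cap(\R\times E_{n-a_j})$, where $1\le n-a_j<M$. Its mass is therefore $\theta m_j$. The label $\bot$ has mass $\theta\bar a+\theta\sum_jm_j(N-a_j)=N\theta$, and $\top$ has the remaining mass $N\theta$. Although the boxes, ranks and sets $E_r$ depend on $i$, \emph{the label masses do not}. Moreover,
\begin{equation}\label{eq:decode}
\lambda_i(x)=(n,j)\quad\Longrightarrow\quad x\in G_j^i .
\end{equation}

\paragraph{Step 4: The joint law is close to $\pi$.}
Apply Lemma~\ref{lem:label} to each pair $(p_i,\lambda_i)$, and let $F_i$ be the inverse of the resulting chain. The intervals $C_l$ can be taken the same for all $i$. Let $z\sim\gamma$, let $l(z)$ be the label with $z_1\in C_{l(z)}$, and let $\pi'\in\Pi$ be the law of $(F_0(z),\dots,F_k(z))$.

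Outside an event of probability at most $(k+1)\eps$, we have $\lambda_i(F_i(z))=l(z)$ for every $i$. The events $\{l(z)=(n,j)\text{ for some }n\}$, for $1\le j\le N$, are disjoint and have probabilities $(M-N)\theta m_j\ge(1-\eps)m_j$. By \eqref{eq:decode},
\[
\sum_{j=1}^N\bigl(m_j-\pi'(G_j)\bigr)_+\le(k+2)\eps,
\qquad\text{so}\qquad
\sum_{\text{blocks }G}|\pi(G)-\pi'(G)|\le2(k+2)\eps .
\]
Let $\phi$ be $1$-Lipschitz with $|\phi|\le1$. Replace $\phi$ on each block by its value at one point of that block. This changes its integral against any element of $\Pi$ by at most $3(k+1)\eps$. Therefore
\begin{equation}\label{eq:close}
\Bigl|\int\phi\dd\pi-\int\phi\dd\pi'\Bigr|\le(8k+10)\eps .
\end{equation}

\paragraph{Step 5: The trajectories do not cross.}

\begin{lemma}\label{lem:scale}
Let $\mathcal K$ be a compact set of real $D\times D$ matrices with positive trailing minors. There is a positive diagonal matrix $\Lambda$ such that $\det(A+\rho\Lambda)>0$ for all $A\in\mathcal K$ and $\rho\ge0$.
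\end{lemma}

\begin{proof}
We use induction on $D$. The case $D=1$ is clear. Let $A'$ be $A$ without its first row and column, and let $\Lambda'$ work for all the matrices $A'$. For $\Lambda=\diag(\mu,\Lambda')$, linearity in the first row gives
\[
\det(A+\rho\Lambda)=\rho\mu\det(A'+\rho\Lambda')+\det\bigl(A+\rho\diag(0,\Lambda')\bigr).
\]
The ratio $\det(A'+\rho\Lambda')/(1+\rho)^{D-1}$ extends to a continuous positive function on $\mathcal K\times[0,\infty]$, so it is at least some $c>0$. The last term is a polynomial in $\rho$ of degree at most $D-1$, with bounded coefficients and constant term $\det A$. It is thus at least $\det A-C\rho(1+\rho)^{D-1}$ for some $C>0$. With $\mu=C/c$, we get $\det(A+\rho\Lambda)\ge\det A>0$.
\end{proof}

Let $K$ be a compact set outside which $F_i=B_i^{-1}$ for every $i$. For $z\notin K$, the matrix $\nabla Y_t(z)$ is positive definite for every choice of $R$ and $\Lambda$.

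Each $F_i$ is the inverse of a chain, so Lemma~\ref{lem:scale} applies to $\mathcal K=\{\nabla F_i(z):z\in K,\ 0\le i\le k\}$. Fix the resulting $\Lambda$. The determinant is positive on the compact set
\[
\mathcal M=\{(1-\tau)A+\tau\Lambda:A\in\mathcal K,\ 0\le\tau\le1\},
\]
and hence on its $\delta$-neighborhood for some $\delta>0$. There is also a constant $C>0$ with
\[
\Bigl\|\sum_j\beta_j(t)\nabla F_j(z)-\nabla F_i(z)\Bigr\|\le C|t-t_i|
\qquad(z\in K,\ 0\le t\le1,\ 0\le i\le k).
\]
Taking $\tau=R\omega(t)/(1+R\omega(t))$, we obtain for $z\in K$
\[
\operatorname{dist}\Bigl(\frac{\nabla Y_t(z)}{1+R\omega(t)},\,\mathcal M\Bigr)
\le\frac{C\min_i|t-t_i|}{1+R\omega(t)} .
\]
If $\min_i|t-t_i|<\delta/C$, the right side is less than $\delta$ for every $R$. On the remaining times $\omega$ has a positive lower bound, so the right side is less than $\delta$ once $R$ is large. For such an $R$, we have $\det\nabla Y_t(z)>0$ for all $t$ and $z$.

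By Lemma~\ref{lem:global}, \eqref{eq:ansatz} defines an exact flow of degree at most $2k$ with $\pi_X=\pi'$. The bounded Lipschitz distance metrizes weak convergence and $\eps$ was arbitrary, so \eqref{eq:close} proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:rigid}}\label{app:rigid}
Let $\mu_i$ be the marginal of $p_i$ on the first $m$ coordinates, and let $\Gamma$ be the set of couplings of $\mu_0,\dots,\mu_k$. We construct open sets $\mathcal U_\delta\subset\Gamma$ that meet any given nonempty open set when $\delta$ is small, but then contain no law induced by an exact flow of degree at most $k$. This proves the theorem. We again write $x=(s,u)$, where $u$ is absent if $D=1$. Lebesgue measure is denoted by $|\cdot|$.

\paragraph{Two adjacent slabs.}
Put $\bar p_i(s)=\int p_i(s,u)\dd u>0$ and, for integers $n\ge1$, $\bar p_{i,n}(s)=\int_{|u|>n}p_i(s,u)\dd u$. Call $b\in\R$ \emph{regular} if all these functions are finite at $b$ and have $b$ as a Lebesgue point. Almost every $b$ is regular, and at a regular point $\bar p_{i,n}(b)\to0$ as $n\to\infty$.

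Let $\ell_0,\dots,\ell_k$ be the Lagrange basis for the nodes $t_0,\dots,t_k$. Choose regular points $a$ and $b_i^-\ne b_i^+$, for $1\le i\le k$, such that the polynomials
\[
P^\pm(t)=\ell_0(t)a+\sum_{i=1}^k\ell_i(t)b_i^\pm
\]
satisfy $w:=(P^--P^+)'(0)>0$. This is possible: $\ell_1'(0)\ne0$, so almost every choice has $w\ne0$, and we may exchange the two signs.

Let $I_0^-=(a-\delta,a)$ and $I_0^+=(a,a+\delta)$, and put $h^\pm=\int_{I_0^\pm}\bar p_0$. For $i\ge1$, let $I_i^\pm$ be the open interval centered at $b_i^\pm$ with $\int_{I_i^\pm}\bar p_i=h^\pm$. As $\delta\to0$,
\begin{equation}\label{eq:lengths}
h^\pm/\delta\to\bar p_0(a),\qquad |I_i^\pm|/\delta\to\bar p_0(a)/\bar p_i(b_i^\pm).
\end{equation}
In particular, $I_i^-$ and $I_i^+$ are disjoint for small $\delta$. Define
\[
O^\pm=\prod_{i=0}^k(I_i^\pm\times\R^{m-1}),\qquad
\mathcal U_\delta=\{\pi\in\Gamma:\pi(O^-)>h^--\delta^2,\ \pi(O^+)>h^+-\delta^2\}.
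\]
Since $O^\pm$ are open, $\mathcal U_\delta$ is open.

\paragraph{Every coupling is close to $\mathcal U_\delta$.}
Let $\pi\in\Gamma$. Let $W$ be the set of tuples whose $i$th entry has first coordinate in $I_i^-\cup I_i^+$ for at least one $i$. Then $\pi(W)\le(k+1)(h^-+h^+)=O(\delta)$. The $i$th marginal of $\pi|_W$ has the form $\mu_i^-+\mu_i^++\rho_i$, where $\mu_i^\pm$ is the restriction of $\mu_i$ to $I_i^\pm\times\R^{m-1}$. The measures $\rho_i$ are nonnegative and have a common total mass $h$. Put
\[
\pi_\delta=\pi|_{W^c}+(h^-)^{-k}\bigotimes_{i=0}^k\mu_i^-+(h^+)^{-k}\bigotimes_{i=0}^k\mu_i^++h^{-k}\bigotimes_{i=0}^k\rho_i ,
\]
omitting the last term if $h=0$. Then $\pi_\delta\in\Gamma$ and $\pi_\delta(O^\pm)=h^\pm$, so $\pi_\delta\in\mathcal U_\delta$. Moreover, $\pi_\delta\to\pi$ in total variation.

\paragraph{No flow of degree at most $k$ induces a law in $\mathcal U_\delta$.}
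Let $c>0$ be the minimum of $p_0$ on $[a-1,a+1]\times[0,1]^{D-1}$. By regularity and \eqref{eq:lengths}, we can fix $n$ such that
\[
\sum_{i=1}^k\int_{I_i^\pm}\bar p_{i,n}\le c\delta/8
\]
for both signs and all small $\delta$. Suppose that an exact flow $X$ of degree at most $k$ induces a law in $\mathcal U_\delta$. All implied constants below are independent of $\delta$ and $X$. Define
\[
A^\pm=\bigl\{x\in I_0^\pm\times[0,1]^{D-1}:X_{t_i}(x)\in I_i^\pm\times\{|u|\le n\}\text{ for all }i\ge1\bigr\}.
\]
The rest of the slab $I_0^\pm\times[0,1]^{D-1}$ has $p_0$-mass at most $\delta^2+c\delta/8$. Hence $|A^\pm|\ge3\delta/4$ for small $\delta$.

Since the degree is at most $k$, we have $X_t=\sum_i\ell_i(t)X_{t_i}$. Also $\ell_0(t)=1+O(t)$ and $\ell_i(t)=O(t)$ for $i\ge1$. For $(s,u)\in A^\pm$ and $0\le t\le1$, it follows that
\begin{equation}\label{eq:tube}
X_t(s,u)=\bigl(P^\pm(t)+s-a+O(t\delta),\ u+O(t)\bigr).
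\end{equation}
In particular, $V^\pm(t):=|X_t(A^\pm)|=O(\delta)$ uniformly on $[0,1]$. The Jacobian determinant of a flow is positive, so
\[
V^\pm(t)=\int_{A^\pm}\det\nabla X_t(x)\dd x
\]
is a polynomial of degree at most $kD$. By (F4),
\begin{equation}\label{eq:volume}
V^\pm(t)\ge3\delta/4-O(t\delta).
\end{equation}

Take $t=\delta/w$. Then $P^-(t)-P^+(t)=\delta+O(\delta^2)$. By \eqref{eq:tube}, for some constant $C$, both $X_t(A^-)$ and $X_t(A^+)$ lie in the box
\[
\bigl[P^+(t)-C\delta^2,\ P^+(t)+\delta+C\delta^2\bigr]\times[-C\delta,\,1+C\delta]^{D-1},
\]
whose volume is $\delta+O(\delta^2)$. The two sets are disjoint because $X_t$ is injective. By \eqref{eq:volume}, their total volume is at least $3\delta/2-O(\delta^2)$. This is a contradiction for small $\delta$. \qed

\paragraph{A separating cost.}
Take $k=1$ and $m=D$, and fix a small $\delta$. Every coupling gives $O^\pm$ mass at most $h^\pm$. Since $\Pi_1$ misses $\mathcal U_\delta$, every element of $\Pi_1$ gives $O^-\cup O^+$ mass at most $h^-+h^+-\delta^2$. On the other hand, $\pi_\delta$ gives this open set mass $h^-+h^+$. Choose a continuous function $\phi$ with $0\le\phi\le1_{O^-\cup O^+}$ and $\int\phi\dd\pi_\delta>h^-+h^+-\delta^2/2$. The cost $-\phi$ proves the second statement of Corollary~1.

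\end{document}
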